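# The deviance of an underfitted model in empirical likelihood with a diverging number of normal predictors

Claude

*Autonomous unpublished manuscript*

**Summary.** Zheng and Wu (2020) proved that a generalized information criterion (GIC) tunes penalized empirical likelihood consistently, assuming that underfitted models have deviance at least of order $n$. We ask how large this deviance really is. We consider a linear model with $p=o(n)$ normal predictors, nonzero coefficients of order one, and independent errors of finite variance. The assumption then holds if and only if the errors are bounded. With $N(0,\sigma^2)$ errors, a model that misses a signal whose standard deviation $\rho$ is of order one has deviance asymptotic to $2n\rho(\rho+\sqrt{\rho^2+\sigma^2})/\{\sigma^2\log(n/p)\}$. Suppose further that the true model has fixed size and that $p\to\infty$ with $p\le n^{1-\gamma}$ for some $\gamma>0$. For polynomial error tails of index $\nu>2$, an underfitted model of bounded size then has deviance asymptotic to an explicit multiple of $\rho n^{1-1/\nu}p^{1/\nu}$. In this setting we also find, for both kinds of error, the largest penalty for which the GIC selects the true model, with its exact constant.

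## 1. Introduction

Owen (1991) developed empirical likelihood (EL) for linear models, and Tang and Leng (2010) penalized it in order to select variables. Zheng and Wu (2020) proposed to tune this penalized empirical likelihood (PEL) by minimizing

$$\text{EL deviance}+C_n\times\text{model size}.$$

They proved selection consistency for $\log p\ll C_n\ll\sqrt n$. To exclude underfitted models they used their Assumption (E5), which says that the deviance of every such model is at least a constant times $n$. This mirrors least squares, where missing a signal of variance $\rho^2$ costs about $n\log(1+\rho^2/\sigma^2)$. We ask when (E5) is true, what replaces it when it is false, and how large $C_n$ can be.

Other EL information criteria are studied by Variyath et al. (2010), Ando and Sueishi (2019) and Chen et al. (2022). Sharp results on the EL ratio in growing dimension mostly concern the true parameter; see Chen et al. (2009) and Shen and Xu (2026). Away from it, Schennach (2007) showed that unbounded estimating functions make EL irregular. The closest work is that of Ghosh and Chaudhuri (2019). For one estimating equation at a fixed false parameter, under regularity conditions on the extremes, they showed that the deviance is asymptotically $2n$ times the absolute bias divided by the sample extreme. They noted that an extension to several equations is not straightforward.

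We treat $p=o(n)$ equations and profile over the coefficients of the model. For the tail classes and models specified in Section 2, the answer is

$$\text{deviance}\ \sim\ \sqrt{\frac{\nu}{\nu+2}}\ \frac{2n\rho}{q}.$$

Here $q$ is the upper $p/n$ quantile of $-Z(\epsilon+\rho Z)$, where $\epsilon$ is the error and $Z$ is an independent standard normal variable. The square root equals 1 for light tails. So the sample extreme is replaced by the $p$th most extreme value, and polynomial tails contribute a further constant. In particular, adding irrelevant predictors to the data set increases the deviance of a fixed wrong model.

The role of the $p/n$ quantile is known, up to constants, in the geometry of random polytopes (Gluskin, 1989; Guédon et al., 2022), and our upper bound for light tails uses the same idea. The constant for polynomial tails comes from a capacity calculation in the manner of Gardner (1988) and Stojnic (2013).

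Section 2 states the results, Section 3 evaluates them in examples, and the Appendix contains the proofs.

## 2. Deviance of underfitted models

### 2.1. Penalized empirical likelihood for the linear model

Let $Y_i=X_i^T\beta_0+\epsilon_i$ for $i=1,\dots,n$, where $\beta_0\in\mathbb R^p$ has support $\alpha_0=\{1,\dots,d\}$. For $\beta\in\mathbb R^p$, put $r_i=Y_i-X_i^T\beta$ and

$$\ell_c(\beta)=\inf\Big\{-\sum_i\log v_i:\ v_i>0,\ \sum_iv_i=n,\ \sum_iv_ir_iX_i=0\Big\},\tag{1}$$

with $\inf\emptyset=\infty$. The PEL estimator $\hat\beta_\tau$ is any global minimizer of

$$\ell_p(\beta)=\ell_c(\beta)+n\sum_jp_\tau(|\beta_j|).$$

Here $p_\tau$ is the SCAD penalty of Fan and Li (2001). It is concave and nondecreasing, vanishes at 0, and equals $(a+1)\tau^2/2$ on $[a\tau,\infty)$, where $a=3.7$.

Minimizers exist. Indeed, $\ell_c$ is lower semicontinuous by (4) below. It is finite only at weighted least squares fits, and these lie in the convex hull of the exact fits to $p$ observations.

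### 2.2. GIC and the missed signal

Let $df_\beta$ be the number of nonzero entries of $\beta$, and define

$$\mathrm{GIC}(\beta)=2\ell_c(\beta)+C_n\,df_\beta .$$

Let $\hat\tau$ minimize $\mathrm{GIC}(\hat\beta_\tau)$ over $\tau\ge0$; any value within 1 of the infimum will do. Write $\alpha_{\hat\tau}$ for the support of $\hat\beta_{\hat\tau}$.

For a model $\alpha\subseteq\{1,\dots,p\}$, let $\hat\beta^\star_\alpha$ minimize $\ell_c$ over vectors supported in $\alpha$. The deviance of $\alpha$ is $2\ell_c(\hat\beta^\star_\alpha)$. The model is underfitted if $\alpha\not\supseteq\alpha_0$. With $\Sigma=\mathrm{cov}(X_i)$, the standard deviation of the signal that it misses is

$$\rho_\alpha=\min\{\|\Sigma^{1/2}(\beta_0-\beta)\|:\ \beta\text{ is supported in }\alpha\}.$$

Put $M_n=\min_{\alpha\not\supseteq\alpha_0}\ell_c(\hat\beta^\star_\alpha)$. Assumption (E5) states that $P(M_n\ge C_-n)\to1$ for some $C_->0$.

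### 2.3. Theoretical properties

Write $\kappa=p/n$ and $L=\log(n/p)$. We use the following assumptions, of which (A2) and (A3) are alternatives.

(A1) The $X_i$ are i.i.d. $N(0,\Sigma)$. The eigenvalues of $\Sigma$ are bounded away from 0 and its diagonal entries are bounded. We have $1\le d\le p$ and $\kappa\to0$, and the $|\beta_{0j}|$, $j\le d$, are bounded away from 0 and $\infty$. The errors are i.i.d., are independent of the predictors, and have a fixed law with mean 0 and finite variance.

(A2) $\log P(|\epsilon|>x)\sim-(x/\sigma)^b/b$ as $x\to\infty$, for some $\sigma>0$ and $1\le b\le2$.

(A3) $P(|\epsilon|>x)\sim Ax^{-\nu}$ for some $A>0$ and $\nu>2$, and $p\to\infty$.

(A4) $d$ is fixed, and $p\le n^{1-\gamma}$ for some $\gamma>0$.

Normal, Laplace, logistic and centered gamma errors satisfy (A2). Student errors with more than two degrees of freedom have the tail in (A3).

**Theorem 1.** Under (A1), Assumption (E5) holds if the errors are bounded. If they are unbounded, then $M_n=o_p(n)$.

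This does not contradict the theorem of Zheng and Wu. For normal predictors, their sub-Gaussian Assumption (E6) also forces bounded errors, because $E\exp(sZ\epsilon)=E\exp(s^2\epsilon^2/2)$.

We next give the size of the deviance. Under (A2), define

$$q_n(\rho)=\max\{-z(y+\rho z):\ z^2/2+|y/\sigma|^b/b\le L\},\qquad D_n(\rho)=\frac{n\rho}{q_n(\rho)}.\tag{2}$$

For $b=2$ this is an eigenvalue problem, and $q_n(\rho)=(\sqrt{\sigma^2+\rho^2}-\rho)L$. For $b<2$ the term $\rho z^2$ is negligible, and $q_n(\rho)\sim\sigma\{2bL/(b+2)\}^{1/2+1/b}$. Under (A3), define

$$q_n(\rho)=\Big(\frac{A\,E|Z|^\nu}{2\kappa}\Big)^{1/\nu},\qquad D_n(\rho)=\frac{\omega n\rho}{q_n(\rho)},\qquad\omega=\sqrt{\frac\nu{\nu+2}}.\tag{3}$$

In both cases $q_n(\rho)$ is asymptotic to the quantile in the Introduction. We write $q=q_n(1)$.

**Theorem 2.** Assume (A1) and fix an integer $K\ge1$. Then

$$\ell_c(\hat\beta^\star_\alpha)=\{1+o_p(1)\}D_n(\rho_\alpha)$$

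in each of the following cases.

(i) Under (A2), uniformly over any nonrandom family of at most $Kp^K$ models, of any sizes, with $1/K\le\rho_\alpha\le K$.

(ii) Under (A3) and (A4), uniformly over the underfitted models with $|\alpha|\le K$.

Every underfitted model lies inside one that omits a single true predictor. Hence (i) gives, under (A1) and (A2),

$$M_n=\{1+o_p(1)\}\min_{j\le d}D_n\Big(|\beta_{0j}|\big/\sqrt{(\Sigma^{-1})_{jj}}\Big).$$

Our last result identifies the largest usable penalty as

$$C_n^*=\min_{|\alpha|<d}\frac{2D_n(\rho_\alpha)}{d-|\alpha|}.$$

**Theorem 3.** Assume (A1), (A4), and either (A2) or (A3). Let $C_n\ge0$.

(i) If $\liminf C_n/C_n^*>1$, then $P(|\alpha_{\hat\tau}|<d)\to1$.

(ii) If $\limsup C_n/C_n^*<1$ and $C_n/p\to\infty$, then $P(\alpha_{\hat\tau}=\alpha_0)\to1$.

(iii) Under (A2), if $\limsup C_n/C_n^*<1$, then $P(\alpha_{\hat\tau}\supseteq\alpha_0)\to1$.

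Here $C_n^*\asymp n/q$, which is of larger order than both $p$ and $\sqrt n$. The condition $C_n/p\to\infty$ only serves to exclude models with more than $d$ predictors, and we do not claim that it is sharp.

We now outline the proofs. Let $W=X\Sigma^{-1/2}$ be the whitened design, with rows $W_i^T$. To each $\beta$ attach

$$\theta=\Sigma^{1/2}(\beta_0-\beta),\qquad\rho=\|\theta\|,\qquad r=\epsilon+W\theta.$$

Call $\lambda\in\mathbb R^p$ *feasible* if $1+r_iW_i^T\lambda>0$ for all $i$, and *nearly feasible* if this fails for at most one $i$. The standard duality for EL is

$$\ell_c(\beta)=\sup_{\lambda\text{ feasible}}\sum_i\log(1+r_iW_i^T\lambda).\tag{4}$$

When this is finite, the supremum is attained. With $t=W\lambda$ at the optimum, the optimal weights in (1) are $v_i=1/(1+r_it_i)$. Putting $u_i=v_ir_i$ and $\phi(v)=v-1-\log v$, we have

$$W^Tu=0,\qquad u_it_i=1-v_i,\qquad\ell_c(\beta)=\sum_i\phi(v_i).\tag{5}$$

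Below, "whp" means with probability tending to 1. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $\beta$ or $\alpha$. All lemmas assume (A1), and $K\ge1$ is any fixed number.

The upper bounds hold because extreme observations leave little room for a feasible multiplier.

**Lemma 1.** (i) Suppose that the errors are unbounded. The supremum of $\|\lambda\|$ over $\rho\le K$ and nearly feasible $\lambda$ is $o_p(1)$. Also, whp, for all $\rho\le K$ and all unit vectors $\mathbf e$, at least $cn$ indices satisfy $r_iW_i^T\mathbf e\le-1$.

(ii) Under (A2), this supremum is at most $C/q$ whp, and $\ell_c(\beta)\le\{1+o_p(1)\}D_n(\rho)$ uniformly over $1/K\le\rho\le K$.

The next lemma shows that a small deviance requires large weights to carry the bias.

**Lemma 2.** For each $\eta>0$ there are $M$ and $C$ for which the following holds whp. Let $m\in\{1,\dots,n\}$, let $\beta$ satisfy $\ell_c(\beta)\le m$, and let $k=W\mu$ for any $\mu$. With $I=\{i:v_i>M\}$, we have $\sum_I(v_i-1)\le(1+\eta)\ell_c(\beta)$ and

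$$n\mu^T\theta\le\sum_{i\in I}(v_i-1)(-r_ik_i)+Cn(1+\rho)\|\mu\|\Big\{\kappa^{1/3}+\sqrt{\frac mn\log\frac{en}m}\Big\}.$$

For polynomial tails, we compute the support function of the set of feasible multipliers.

**Lemma 3.** Assume (A3) and (A4).

(i) Whp, $\|\lambda\|\le C/q$ whenever $\|\beta-\beta_0\|_1\le K$ and $\lambda$ is nearly feasible. Uniformly over such $\beta$ with $\rho\ge1/K$, we have $\ell_c(\beta)\le\{1+o_p(1)\}D_n(\rho)$.

(ii) Uniformly over $\beta$ with $\rho\ge1/K$ and $\|\beta-\beta_0\|_1\le K\rho$,
$$\ell_c(\beta)\ge\{1-o_p(1)\}\min\{D_n(\rho),\ \omega n/\log^2n\}.$$

The last lemma lets us show that the PEL path contains the models that matter.

**Lemma 4.** Under the assumptions of Theorem 3, $\ell_c(\beta_0)=O_p(p)$. Whp, for all $\beta$ with $df_\beta\le K$ and $\rho\le K$, and all $\Delta\in\mathbb R^p$,

$$\ell_c(\beta+\Delta)\ge\ell_c(\beta)-C(n/q)\|\Delta\|_1 .$$

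## 3. Examples

The values below follow from the theorems; no simulations are involved. For light tails the large parameter is only $\log(n/p)$, so the formulas should not be expected to be accurate at moderate $n$.

### 3.1. Example 1

The first simulation design of Zheng and Wu has $p=[4n^{1/4}]-5$, standard normal errors, and nonzero coefficients $(11/4,-23/6,37/12,-13/9,1/3)$. The predictors have unit variances and common correlation $1/2$, so the variance of one of them given $k$ others is $(k+2)/(2k+2)$. Also $L\sim\frac34\log n$.

Omitting only the fifth predictor from the full model gives $\rho^2\to1/18$. Thus (E5) fails, and

$$\frac{M_n}n=\{1+o_p(1)\}\frac{2(1+\sqrt{19})}{27\log n}.$$

The model $\{1,2,3,4\}$ has $\rho_\alpha^2=1/15$ and $D_n(\rho_\alpha)=n/(3L)$. Every other model with fewer than five predictors has $\rho_\alpha^2\ge(13/9)^2/2>1$, so that $D_n(\rho_\alpha)/5>2n/(5L)$. Therefore

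$$C_n^*\sim\frac{8n}{9\log n}.$$

### 3.2. Example 2

Their second design has the same errors and correlations, with $p=[7n^{1/4}]$, $d=[p/3]$ and coefficients drawn uniformly from $[0.5,1.5]$. Conditioning on the coefficients, the smallest $\rho_\alpha^2$ tends to $1/8$. Hence $M_n/n=\{2/3+o_p(1)\}/\log n$, and (E5) fails again.

### 3.3. Example 3

Assume (A1), (A3) and (A4), with $\Sigma=I_p$ and all nonzero coefficients equal to 1. Omitting $k$ true predictors gives $\rho_\alpha=\sqrt k$, so

$$C_n^*=\frac{2\omega}{\sqrt d}\Big(\frac2{A\,E|Z|^\nu}\Big)^{1/\nu}n^{1-1/\nu}p^{1/\nu}.$$

The minimum is attained by the empty model. As $C_n$ grows, the first model to overtake the true one therefore drops all $d$ predictors at once.

## 4. Appendix

**Preliminaries.** The following statements hold whp. The Gaussian and VC inequalities behind them can be found in Vershynin (2018).

(S1) $\|W\|\le2\sqrt n$. For all $\theta$,
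$$\|r\|\le C\sqrt n(1+\rho),\qquad\|W^Tr-n\theta\|\le n\kappa^{1/3}(1+\rho).$$
For all $\Delta$, we have $\|X\Delta\|\le C\sqrt n\|\Delta\|_1$ and $\|X\Delta\|_\infty\le C\sqrt{\log n}\,\|\Delta\|_1$.

These bounds follow from $\|W^TW/n-I_p\|=O_p(\sqrt\kappa)$, $\|W^T\epsilon\|=O_p(\sqrt{np})$ and the usual bound on $\max|X_{ij}|$.

(S2) For every $m$, any $m$ rows of $W$ form a matrix with squared norm at most $C\{p+m\log(en/m)\}$. This is a union bound over the sets of rows.

(S3) Every $u$ with $W^Tu=0$ satisfies $\|u\|\le C\sqrt{L/p}\,\|u\|_1$.

This is the inequality of Garnaev and Gluskin (1984) for a random subspace of codimension $p$, whose probability tends to 1 as $p\to\infty$. It is trivial when $p\le L$, and $L\to\infty$.

(S4) Consider the sets $\{(y,w):(y+w^T\theta)w^T\lambda\le-1\}$, indexed by $(\theta,\lambda)$. Their frequencies in the sample $(\epsilon_i,W_i)$ are uniformly within $o(1)$ of their probabilities. Each set of probability at least $C\kappa L$ contains two sample points.

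Indeed, these sets are defined by one inequality of degree two in $2p$ parameters, so they have VC dimension $O(p)$ (Goldberg and Jerrum, 1995). The first claim is the VC inequality. The second is the ε-net theorem of Haussler and Welzl (1987), applied to each half of the sample.

By (S1) and $\log(1+x)\le x$, every feasible $\lambda$ satisfies

$$\sum_i\log(1+r_iW_i^T\lambda)\le n\lambda^T\theta+n\kappa^{1/3}(1+\rho)\|\lambda\|.\tag{6}$$

We also need some facts about the maximization in (2), for $\rho\le K$. Put $\Upsilon(z,y)=z^2/2+|y/\sigma|^b/b$. The trial point $z=c\sqrt L$, $y=-\sigma(L/8)^{1/b}$, with $c$ small, shows that $q_n(\rho)\asymp L^{1/2+1/b}$.

Choose a maximizer $(z_*,y_*)$ with $z_*>0$, and put $r_*=y_*+\rho z_*<0$. We have $z_*\le C\sqrt L$, $|r_*|\le CL^{1/b}$ and $z_*|r_*|=q_n(\rho)$, so both bounds give the exact orders. Thus $\chi=z_*/|r_*|$ satisfies

$$\chi\le C,\qquad\chi q_n(\rho)=z_*^2\asymp L.\tag{7}$$

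The set $\{\Upsilon\le L\}$ is convex and symmetric. The first-order condition at the maximizer therefore gives $|z-\chi(y+\rho z)|\le2z_*$ on this set. By convexity of $\Upsilon$, it follows that

$$\{z-\chi(y+\rho z)\}^2\le4(1+\eta)^2\chi q_n(\rho)\quad\text{whenever }\Upsilon(z,y)\le(1+\eta)L.\tag{8}$$

**Proof of Lemma 1.** (i) Fix $x\ge1$ and a unit vector $\mathbf e$. The event

$$|\epsilon_1|\ge x+2K,\qquad\mathrm{sign}(\epsilon_1)W_1^T\mathbf e\le-1,\qquad|W_1^T\theta|\le2K$$

has probability at least $0.1P(|\epsilon|\ge x+2K)>0$, and it implies $r_1W_1^T\mathbf e\le-x$. By (S4), whp no $\lambda$ with $\|\lambda\|\ge1/x$ is nearly feasible. Taking $x=1$ gives the second assertion.

(ii) Let $y=\sigma(L/8)^{1/b}$ and $z=c\sqrt L$. Require that $|\epsilon_1|\ge y$, that $\mathrm{sign}(\epsilon_1)W_1^T\mathbf e\in[-2z,-z]$, and that the component of $W_1^T\theta$ independent of $W_1^T\mathbf e$ has modulus at most $K$. For small $c$ and large $n$, this event has probability at least $e^{-L/2}\gg\kappa L$. On it, $|W_1^T\theta|\le K(2z+1)\le y/2$, so $r_1W_1^T\mathbf e\le-yz/2$. Hence (S4) gives $\|\lambda\|\le2/(yz)\le C/q$.

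Now let $\rho\ge1/K$ and $Z=W_1^T\theta/\rho$, and fix a small $\eta>0$. For large $n$, the event

$$|\epsilon_1|\ge(1-\eta)|y_*|,\qquad-\mathrm{sign}(\epsilon_1)Z\in[(1-\eta)z_*-1,\ (1-\eta)z_*]$$

has probability at least $e^{-(1-\eta/2)L}\gg\kappa L$. It implies $r_1Z\le-(1-2\eta)q_n(\rho)$.

The variable $W_1^T\lambda$ is the sum of $(\lambda^T\theta/\rho)Z$ and a symmetric variable independent of $(\epsilon_1,Z)$. The product of the latter with $r_1$ is nonpositive with conditional probability at least $1/2$. By (S4), every feasible $\lambda$ therefore has $\lambda^T\theta\le\rho/\{(1-2\eta)q_n(\rho)\}$. Insert the two bounds in (6) and let $\eta\downarrow0$. ∎

**Proof of Lemma 2.** Choose $M\ge2$ such that $v-1\le(1+\eta)\phi(v)$ for $v>M$. This gives the first claim.

Since $u^Tk=0$, we have $r^Tk=\sum_i(v_i-1)(-r_ik_i)$. For $i\notin I$, we have $(v_i-1)^2\le M^2$ and $(v_i-1)^2\le2M\phi(v_i)$. So the numbers $(v_i-1)^2/M^2$, $i\notin I$, lie in $[0,1]$ and sum to at most $m$. By (S2),

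$$\sum_{i\notin I}(v_i-1)^2k_i^2\le C\{p+m\log(en/m)\}\|\mu\|^2 .$$

Apply the Cauchy–Schwarz inequality to the terms with $i\notin I$. Then use (S1) to bound $\|r\|$ and $|r^Tk-n\mu^T\theta|$. ∎

**Proof of Lemma 3.** By (A4), $q$ grows at least as a power of $n$. By (A3) and (3), for each $y>0$,

$$\kappa^{-1}P(|\epsilon|>q/y)\to2y^\nu/E|Z|^\nu,\tag{9}$$

and the left side is at most $Cy^\nu$ for all $y$. Define the boxes

$$\mathcal C_+=\{t\in\mathbb R^n:\ \|t\|_\infty\le n,\ \ \epsilon_it_i\ge-q\text{ whenever }|\epsilon_i|>q/\log n\},$$
$$\mathcal C_-=\{t\in\mathbb R^n:\ \|t\|_\infty\le\log n,\ \ \epsilon_it_i\ge-q\text{ for all }i\}.$$

Let $\mathcal P_\pm=\{\lambda:W\lambda\in\mathcal C_\pm\}$. These sets are convex, and $0\in\mathcal P_-\subseteq\mathcal P_+$.

*Step 1: boundedness.* By (9), we can choose $c$ so that whp the number of errors with $|\epsilon_i|\ge cq$ exceeds any prescribed multiple of $p$. Note that $P(Z\le-1/2)>0.3$. The VC inequality then shows that whp, for every unit $\mathbf e$, a quarter of these indices satisfy $\mathrm{sign}(\epsilon_i)W_i^T\mathbf e\le-1/2$. Hence $\mathcal P_+$ lies in a ball of fixed radius $C_0\ge1$.

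If $\|\beta-\beta_0\|_1\le K$, then (S1) gives $r_i/\epsilon_i\to1$ uniformly over $|\epsilon_i|>q/\log n$. The same indices therefore show that every nearly feasible $\lambda$ has norm at most $C/q$. It also follows that every feasible $\lambda$ satisfies

$$\{1-o(1)\}\,q\lambda\in\mathcal P_+ .\tag{10}$$

*Step 2: the support function.* We claim that

$$\max_{\lambda\in\mathcal P_\pm}\lambda^T\mathbf e=\omega+o_p(1)\tag{11}$$

uniformly over unit vectors $\mathbf e=\Sigma^{1/2}\delta$ with $\|\delta\|_1\le K^2$.

Fix $\mathbf e$ and $x>0$, and let $\mathcal C$ be either box. When $\lambda^T\mathbf e=x$, we can write $W\lambda=x\mathbf z+G\mu$ with $\mu\in\mathbb R^{p-1}$. Here $\mathbf z=W\mathbf e$, and $G$ is an independent standard normal matrix. On the event of Step 1, the maximum in (11) is at least $x$ exactly when $\Phi=0$, where

$$\Phi=\min_{\|\mu\|\le C_0}\mathrm{dist}(x\mathbf z+G\mu,\mathcal C)=\min_{\|\mu\|\le C_0}\max_{\|y\|\le1}\{y^TG\mu+\psi(y)\}$$

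and $\psi(y)=xy^T\mathbf z-\max_{t\in\mathcal C}y^Tt$.

Let $\Phi'$ be obtained by replacing $y^TG\mu$ with $\|\mu\|g^Ty+\|y\|f^T\mu$, where $g\in\mathbb R^n$ and $f\in\mathbb R^{p-1}$ are independent standard normal vectors. We use the convex form of Gordon's min-max theorem (Thrampoulidis et al., 2015). For compact convex domains and continuous concave $\psi$, it gives, for every $s$,

$$P(\Phi<s)\le2P(\Phi'\le s),\qquad P(\Phi>s)\le2P(\Phi'\ge s).$$

Apply it conditionally on $(\epsilon,\mathbf z)$, let $s\downarrow0$, and average over $\mathbf z$. Conditionally on $\epsilon$, we obtain

$$P(\Phi=0)\le2P(\Phi'=0),\qquad P(\Phi>0)\le2P(\Phi'>0).\tag{12}$$

Put $F(s)=\mathrm{dist}(x\mathbf z+sg,\mathcal C)$. If $F>0$ on $[0,C_0]$, then

$$\Phi'=\min_{0\le s\le C_0}\{F(s)-s\|f\|\}_+ .$$

Let $\varrho^2=x^2+s^2$. Inside $[-\log n,\log n]$, the $i$th side of either box agrees with $\{t_i:\epsilon_it_i\ge-q\}$. Therefore

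$$E\{F(s)^2\mid\epsilon\}=\sum_iE_Z(\varrho Z-q/|\epsilon_i|)_+^2+o(1).$$

The summands are independent and bounded. By (9), dominated convergence and Chebyshev's inequality, the sum divided by $p$ converges in probability to

$$\frac2{E|Z|^\nu}\int_0^\infty E(\varrho Z-y)_+^2\,\nu y^{\nu-1}dy=\frac{4\varrho^{\nu+2}EZ_+^{\nu+2}}{(\nu+1)(\nu+2)E|Z|^\nu}=\frac{2\varrho^{\nu+2}}{\nu+2}.$$

Now $F(s)$ is a $\varrho$-Lipschitz function of $(\mathbf z,g)$, so Gaussian concentration applies. Also, $F$ is convex on $\mathbb R$, so an approximation on a fine finite grid of $[-1,C_0+1]$ gives a uniform approximation on $[0,C_0]$.

Thus, for any fixed tolerance, there is an event for $\epsilon$ that holds whp, does not depend on $\mathbf e$, and has the following property. With conditional probability at least $1-Ce^{-cp}$, the ratio $\|f\|/\sqrt p$ is within the tolerance of 1, and $F(s)/\sqrt p$ is within the tolerance of $\{2\varrho^{\nu+2}/(\nu+2)\}^{1/2}$ throughout $[0,C_0]$.

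This limit is positive. It is smaller than $s$ exactly when

$$x^2<\varrho^2-\frac{2\varrho^{\nu+2}}{\nu+2}.$$

The right side has maximum $\omega^2$, attained at $\varrho=1$. Hence, with the stated probability, $\Phi'=0$ if $x<\omega$, and $\Phi'>0$ if $x>\omega$. By (12), the same holds for $\Phi$.

By Maurey's lemma, the directions in (11) have an $\eta$-net of size at most $(2p+1)^{C/\eta^2}$. The support functions are $C_0$-Lipschitz and $p\to\infty$, so a union bound proves (11). Together, (6), (10) and (11) complete the proof of (i).

*Step 3: the lower bound.* Let $\beta$ be as in (ii), and let $\lambda^*$ maximize $\lambda^T\theta$ over $\mathcal P_-$. Put

$$s=\min\{1-2\eta,\ q/(\rho\log^2n)\},\qquad t=sW\lambda^*/q,\qquad h=W\theta.$$

We have $\epsilon_it_i\ge-s$ and $\|h\|_\infty\le C\rho\sqrt{\log n}$. So $|h_it_i|\le C/\sqrt{\log n}$, and $r_it_i\ge-1+\eta$ for large $n$.

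If $x_1+x_2\ge-1+\eta$, then $\log(1+x_1+x_2)\ge x_1+x_2-C(x_1^2+|x_2|)$. Use this with $x_2=\epsilon_it_i1\{|\epsilon_i|>\log n\}$ and $x_1=r_it_i-x_2$. Since $\|t\|\le Cs\sqrt n/q$ and $E\epsilon^2<\infty$, the total remainder is at most

$$C(\log^2n+\rho^2\log n)\frac{s^2n}{q^2}+o_p(1)\frac{sn}q=o_p\Big(\frac{sn\rho}q\Big).$$

By (S1) and (11), $r^Tt=\{\omega+o_p(1)\}sn\rho/q$. Apply (4) and let $\eta\downarrow0$. ∎

**Proof of Lemma 4.** Under either tail assumption, $c\log n\le q\le C\kappa^{-1/2}$. Let $\mathcal S=\{\beta:df_\beta\le K,\ \rho\le K\}$, where we may assume $K\ge d$.

For $\beta\in\mathcal S$, let $\lambda$ solve (4), and let $\lambda^-$ solve it with observation $i$ removed. Set $\lambda^-=0$ if that problem has no unique solution. Define $t^-=W\lambda^-$, and define $v^-$ and $u^-$ accordingly, with $u_i^-=0$.

By Lemmas 1 and 3, whp all these problems have bounded domains and unique solutions of norm at most $C/q$. Their values are at most $\|W\|\|r\|C/q\le Cn/q$. So, by (5), all but $o(n)$ of the weights in each problem exceed $1/2$. Lemma 1(i) then gives, for all $\mu$,

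$$\sum_{j\ne i}v_j\tilde v_jr_j^2(W_j^T\mu)^2\ge cn\|\mu\|^2,\tag{13}$$

where $\tilde v$ may be $v$, $v^-$ or the vector of ones.

At $\beta_0$, we have $\epsilon^Tt=\sum_jv_j\epsilon_j^2t_j^2\ge cn\|\lambda\|^2$. Hence $\ell_c(\beta_0)\le\epsilon^Tt\le C\|W^T\epsilon\|^2/n=O_p(p)$.

We next show that whp

$$\|t\|_\infty\le C\sqrt{\log n}/q\quad\text{for all }\beta\in\mathcal S.\tag{14}$$

For $j\ne i$, we have $u_j-u_j^-=-u_ju_j^-(t_j-t_j^-)$. Since $(u-u^-)^T(t-t^-)=0$, inequality (13) yields

$$u_i(t_i-t_i^-)=\sum_{j\ne i}u_ju_j^-(t_j-t_j^-)^2\ge cn\|\lambda-\lambda^-\|^2 .$$

If $|t_i|>|t_i^-|$, then $t_i-t_i^-=\vartheta t_i$ with $0<\vartheta<2$, and the left side equals $\vartheta(1-v_i)<2$. In all cases, therefore,

$$|t_i|\le|t_i^-|+C\|W_i\|/\sqrt n .$$

Whp the last term is at most $C\sqrt{\kappa\log n}\le C\sqrt{\log n}/q$ for every $i$. For fixed $\beta$, the vector $\lambda^-$ is independent of $W_i$. Thus $|t_i^-|\le C\sqrt{\log n}\,\|\lambda^-\|$ whp, simultaneously for all $i$ and for any $n^{O(1)}$ prescribed values of $\beta$.

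To pass to all of $\mathcal S$, differentiate $W^Tu=0$ implicitly:

$$\frac{\partial\lambda}{\partial\theta}=\Big(\sum_ju_j^2W_jW_j^T\Big)^{-1}\sum_jv_j^2W_jW_j^T .$$

By (13) and $v_j\le n$, this has norm at most $Cn^2$. The set $\mathcal S$ is a union of $n^{O(1)}$ bounded convex sets of dimension at most $K$. A net of mesh $n^{-4}$ in each proves (14).

Finally, let $k=-X\Delta\ne0$ and $s=2\|k\|_\infty\|t\|_\infty$. If $0<s<1$, use the multiplier $(1-s)\lambda$ at $\beta+\Delta$, and write

$$1+(1-s)(r_i+k_i)t_i=(1-s)(1+r_it_i)+s\{1+(1-s)k_it_i/s\}.$$

The logarithm is concave, and $\log(1+x)\ge-2|x|$ for $|x|\le1/2$. Hence

$$\ell_c(\beta+\Delta)\ge(1-s)\ell_c(\beta)-2\|k\|\|t\|.$$

This inequality is trivial if $s\ge1$ or $t=0$. By (S1) and (14), $s\le C\|\Delta\|_1\log n/q\le C\|\Delta\|_1$ and $\|k\|\|t\|\le C(n/q)\|\Delta\|_1$. Since $\ell_c(\beta)\le Cn/q$, the lemma follows. ∎

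**Proof of Theorem 1.** Suppose that the errors are unbounded. Let $\beta$ be $\beta_0$ with its first entry set to zero. Then $\rho$ is bounded, so Lemma 1(i) and (6) give $M_n\le\ell_c(\beta)=o_p(n)$.

Suppose now that $|\epsilon|\le M_0$. By (A1), every $\beta$ with underfitted support has $\rho\ge\rho_0$, for a constant $\rho_0>0$. Apply Lemma 2 with $\eta=1$, $\mu=\theta$ and $m=\lceil C_-n\rceil$. Here $-r_ik_i=-(\epsilon_i+k_i)k_i\le M_0^2/4$. If $\ell_c(\beta)\le C_-n$, we obtain

$$\rho^2\le C_-M_0^2/2+C\rho(1+\rho)\big\{\sqrt{C_-\log(e/C_-)}+o(1)\big\}.$$

For small enough $C_-$ and large $n$, this fails for every $\rho\ge\rho_0$. ∎

**Proof of Theorem 2.** For (ii), any $\beta$ supported in $\alpha$ has $\|\beta-\beta_0\|_1\le C\rho$ and $\rho\ge\rho_\alpha$, where $c\le\rho_\alpha\le C$. So Lemma 3(ii) gives the lower bound. Lemma 3(i), applied at the point attaining $\rho_\alpha$, gives the upper bound.

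For (i), Lemma 1(ii) gives the upper bound in the same way. We prove the lower bound. Fix $\eta>0$. For a model $\alpha$ in the family, let $\theta_\alpha$ be the value of $\theta$ attaining $\rho_\alpha$, and let $\chi$ be the slope in (7) for $\rho_\alpha$. Put

$$Z_i=W_i^T\theta_\alpha/\rho_\alpha,\qquad\zeta_i=Z_i-\chi(\epsilon_i+\rho_\alpha Z_i),\qquad\Upsilon_i=\Upsilon(Z_i,\epsilon_i),$$

and let $B=\{i:\Upsilon_i>(1+\eta)L\}$.

*Step 1: the observations in $B$ are few.* Let $T=\sum_{i\in B}\Upsilon_i^2$. By (A2), $Ee^{s\Upsilon_1}<\infty$ for every $s<1$. Hence $nE(\Upsilon_1^j;\,1\in B)\le C_jp\kappa^{\eta/2}$ for each fixed $j$. Rosenthal's inequality gives $E|T-ET|^{2K}\le Cp^K\kappa^{\eta/2}$. So, for large $n$,

$$P(T>p/L^6)\le Cp^{-K}L^{12K}\kappa^{\eta/2}.$$

Since $\kappa=e^{-L}$, these probabilities sum to $o(1)$ over the family. On $B$ we have $\zeta_i^2+\epsilon_i^2\le C\Upsilon_i^2$. Thus, whp, every model in the family satisfies

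$$\|\zeta_B\|+\|\epsilon_B\|\le C\sqrt p/L^3 .\tag{15}$$

*Step 2: these observations cannot carry the bias.* Let $\ell_c(\beta)<\infty$. By the Cauchy–Schwarz inequality and (5),

$$\|u\|_1^2\le n\sum_iv_ir_i^2=n\,u^T\epsilon\le n\{CL\|u\|_1+\|u\|\|\epsilon_B\|\}.$$

By (S3) and (15), this gives $\|u\|_1\le CnL$. Using (S3) and (15) again,

$$\sum_{i\in B}|u_i\zeta_i|\le C\sqrt{L/p}\,\|u\|_1\|\zeta_B\|\le CnL^{-3/2}.\tag{16}$$

*Step 3: profiling.* Let $\beta$ be supported in $\alpha$, with $\ell_c(\beta)\le D_n(\rho_\alpha)$. Write $\theta=\theta_\alpha+\theta'$ and $x=\|\theta'\|$. Then $\theta'\perp\theta_\alpha$, because $\theta_\alpha$ is the shortest vector of an affine subspace.

In Lemma 2, take $m=\lceil D_n(\rho_\alpha)\rceil$ and $\mu=\theta_\alpha/\rho_\alpha+\chi\theta'$. Then

$$\mu^T\theta=\rho_\alpha+\chi x^2,\qquad k_i=\chi r_i+\zeta_i .$$

For $i\notin B$, inequality (8) gives $-r_ik_i\le\zeta_i^2/(4\chi)\le(1+\eta)^2q_n(\rho_\alpha)$. For $i\in I\cap B$, we have $(v_i-1)(-r_ik_i)\le|u_i\zeta_i|$. By (7), the remainder in Lemma 2 is at most

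$$Cn(1+x)(1+\chi x)\sqrt{\frac{\log L}q}\le Cn(1+\chi x^2)\sqrt{\frac{\log L}{\chi q}}=o(n)(1+\chi x^2).$$

Together with (16), these bounds give

$$\{1-o(1)\}\,n(\rho_\alpha+\chi x^2)\le(1+\eta)^3q_n(\rho_\alpha)\,\ell_c(\beta),$$

uniformly in $\alpha$ and $\beta$. Drop the term $\chi x^2$ and let $\eta\downarrow0$. ∎

**Proof of Theorem 3.** Write $\mathrm{GIC}_H$ for the criterion with penalty $H$ in place of $C_n$. Note that $C_n^*\asymp n/q$ and $p=o(n/q)$.

*Step 1: the path contains a global minimizer of the criterion.* Let $H\asymp n/q$ be nonrandom, and define $\tau$ by $(a+1)n\tau^2=H$. Then $\tau\asymp q^{-1/2}$. We claim that whp $\hat\beta_\tau$ minimizes $\mathrm{GIC}_H$ over $\mathbb R^p$.

Write $\hat\beta_\tau=\beta+\Delta$, where $\Delta$ collects the entries of modulus less than $a\tau$. Comparison with $\beta_0$ gives $\ell_p(\hat\beta_\tau)\le Cn/q$ whp. Since $p_\tau(x)\ge\tau x/2$ on $[0,a\tau]$, it follows that $df_\beta\le C$ and $\|\Delta\|_1\le C\tau$.

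Let $\theta$ and $\rho$ correspond to $\hat\beta_\tau$. We show that $\rho\le C$. We may assume $\rho\ge1$, in which case $\|\hat\beta_\tau-\beta_0\|_1\le C\rho$. Under (A3), the bound follows from Lemma 3(ii).

Under (A2), apply Lemma 2 with $\mu=\theta/\rho$. By (S1) and (A4), whp

$$-r_ik_i\le|\epsilon_ik_i|\le C(\log n)^{1/b+1/2}\le Cq.$$

Hence $n\rho\le Cq\,\ell_c(\hat\beta_\tau)+o(n\rho)$, and again $\rho\le C$.

So Lemma 4 applies at $\beta$, and it gives

$$\ell_p(\hat\beta_\tau)-\ell_p(\beta)\ge n(\tau/2-C/q)\|\Delta\|_1 .$$

Since $q\tau\to\infty$, we must have $\Delta=0$. Now $2\ell_p\le\mathrm{GIC}_H$ everywhere, with equality at $\hat\beta_\tau$. This proves the claim.

*Step 2: proof of (i).* Choose $\eta>0$ such that $H=(1+\eta)C_n^*\le C_n$ eventually. Apply Theorem 2 to a model attaining the minimum in $C_n^*$. By Step 1, whp there is a $\tau$ with

$$\mathrm{GIC}_H(\hat\beta_\tau)\le dH-\eta C_n^*/2 .$$

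This estimator has fewer than $d$ nonzero entries, so $\mathrm{GIC}(\hat\beta_\tau)\le dC_n-\eta C_n^*/2$. Every $\beta$ with $df_\beta\ge d$ has $\mathrm{GIC}(\beta)\ge dC_n$, and (i) follows.

*Step 3: proof of (ii) and (iii).* Let $0\le H\le(1-\eta)C_n^*$. By Theorem 2, whp,

$$\mathrm{GIC}_H(\beta)\ge dH+cn/q\quad\text{for all }\beta\text{ with underfitted support and }df_\beta\le d.\tag{17}$$

Also, $\mathrm{GIC}_H(\beta)\ge(d+1)H$ when $df_\beta>d$, while $\mathrm{GIC}_H(\beta_0)=dH+O_p(p)$.

First take $H=C_n^*/2$. By Step 1, whp the path contains an estimator with support $\alpha_0$ and with $\ell_c$ at most $\ell_c(\beta_0)$. Therefore

$$\mathrm{GIC}(\hat\beta_{\hat\tau})\le dC_n+O_p(p).$$

Now take $H=C_n$. Inequality (17) excludes the underfitted models of size at most $d$. If $C_n/p\to\infty$, all larger models are excluded too, which proves (ii).

Under (A2), Theorem 2(i) gives $M_n\ge cn/q$ whp. So every underfitted model of size greater than $d$ has criterion at least $dC_n+cn/q$, which proves (iii). ∎
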